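# The Minimax Trade-off between Direct and Spillover Effects under Carryover

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ units in a single center are followed for $T$ periods, and that each outcome depends on the unit's own treatments and on the common treated probabilities over the last $p+1$ periods, with $p$ known. Learning a spillover effect requires leaving the baseline treated probability, which hides outcomes needed for the baseline direct effect. We determine this cost. Let $R_d$ and $R_s$ be the worst-case mean squared errors for the two effects, over outcomes with mean square at most one. For fixed $p$, any adaptive design and any estimators with $R_s\to0$ satisfy $\liminf_{T\to\infty}T^2R_dR_s\ge 4C_p^2$, where $C_p$ is the $L^1$ Nikolskii constant of degree $p$. A design based on Poisson probes, with unbiased product-form estimators, attains this bound at every level $1/T\ll R_s\ll\min(1,N/T)$. For uniformly bounded outcomes in the same regime, we characterize the exact constant for non-adaptive designs by an interpolation problem, and determine the constant for adaptive designs within a factor of $1.171$. When $R_d$ is of order $1/(NT)$ and $N=o(T)$, the optimal $R_s$ is of order $N/T$. For $p\ge1$, the designs and Horvitz–Thompson estimators of Yu, Ma and Liu (2025) then have $R_s$ of order at least $\min(1,N^2/T)$.

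*Keywords:* carryover effects; design-based inference; minimax lower bound; Nikolskii constant; spillover effects.

## 1 Introduction

Many experiments violate the stable unit treatment value assumption in two ways at once. A participant responds to how widely others are treated, and also to treatments given in the recent past. Vaccination programs and subsidies on online platforms have both features.

For the first feature, Hudgens and Halloran (2008) separated direct from spillover effects by randomizing in two stages. Baird et al. (2018) and Jiang et al. (2023) studied the power of such designs. They observed that varying the treated proportion helps to detect spillovers but reduces the precision for other effects. Their comparisons concern static experiments and specified estimators.

For the second feature, Bojinov et al. (2023) found the minimax switchback design among those that randomize independently at fixed decision points. Hu (2026) lowered its worst-case Horvitz–Thompson risk by at least 32% with random run lengths. Yu et al. (2025) combined the two features. They randomize both a treated probability and the individual treatments at fixed decision points, and choose these points to minimize a weighted sum of worst-case risks.

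Optimality over all designs and estimators has been studied more recently. Sudijono et al. (2026) give sharp results without interference. Kandiros et al. (2026) and Karwa and Airoldi (2026) bound the minimax risk of an effect under network interference. To our knowledge, none of these works determines which pairs of direct and spillover risks are attainable together under carryover.

The question arises in the model of Yu et al. because its two effects have different effective sample sizes. If the treated probability stays at a baseline value $q_1$, the direct effect at $q_1$ can be estimated with risk of order $1/(NT)$. A spillover effect requires visits to a second value $q_2$, and each visit interrupts all $N$ units at once. We show that the two risks are inversely proportional over a wide range, and we find the constant. There are three contributions.

First, we prove a finite-sample lower bound on the product of the two risks, valid for adaptive designs and arbitrary estimators. A design that probes $q_2$ at Poisson times matches it up to constants that depend only on $q_1$ and $q_2$.

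Second, for fixed $p$ and spillover risks between the orders $1/T$ and $\min(1,N/T)$, we obtain exact asymptotic constants. Under a mean-square bound on the outcomes, the constant is that of a classical inequality for trigonometric polynomials, and adaptive designs do not improve it. Under the uniform bound used by Yu et al., the constant for non-adaptive designs is a maximal interpolation variance. Inverse probability weighting of the same probes loses a factor of at least $1.99$ for $p=1$, and at least $3.41$ for large $p$.

Third, we show that for $p\ge1$ no choice of decision points or selection probabilities in the mechanism of Yu et al. reaches this frontier. With the direct risk held at order $1/(NT)$, their method loses a factor of order $N$ when $N\le T^{1/2}$. When $N\le T^{1/6}$, no change of estimator removes the loss.

Several tools come from earlier work. Sampling the desired exposures sparsely is the idea of the conflict graph design (Kandiros et al., 2024), and the benefit of random cluster boundaries was shown by Ugander and Yin (2023). Our weights are standard exponential functionals of a Poisson process (Last and Penrose, 2017). Beta priors are classical in minimax survey sampling (Hodges and Lehmann, 1982), and minimax interpolation of stationary sequences has its own literature (e.g., Moklyachuk and Masyutka, 2006). The facts we use about Nikolskii constants are also known. What we add is the reduction of the design problem to interpolation, with matching upper and lower bounds.

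Section 2 sets out the framework. Section 3 presents the design and the optimal rates, and Section 4 gives the exact constants. Section 5 treats fixed decision points, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Framework and notation

### 2.1 Notation and assumptions

There are $N$ units and $T$ periods. At time $t$ the experimenter chooses a treated probability $Q_t\in\{q_1,q_2\}$ and treatments $Z_{i,t}\in\{0,1\}$. The values $q_1\neq q_2$ in $(0,1)$ are fixed, and $q_*=\min\{q_1,1-q_1,q_2,1-q_2\}$. We use the single-center model that results from Assumptions 1–3 of Yu et al. (2025).

**Assumption 1 (Spillover and carryover of order $p$).** Outcomes do not depend on future assignments. For $t\ge p+1$, the outcome of unit $i$ is $Y_{i,t}(\mathbf Q_{(t-p):t},\mathbf Z_{i,(t-p):t})$, where the function $Y_{i,t}$ is nonrandom and $p\ge0$ is known.

Put $\mathcal T=\{p+1,\dots,T\}$ and $n=T-p$, and assume $n\ge p+1$. We call $[t-p,t]$ the *window* of $t$, and write $y_{i,t}(q,z)=Y_{i,t}(q\mathbf 1,z\mathbf 1)$.

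We consider two classes of potential outcomes.

- In $\mathcal Y_\infty$, the class of Yu et al., every potential outcome lies in $[-1,1]$.
- In $\mathcal Y_2$, we only require $(Nn)^{-1}\sum_{i}\sum_{t\in\mathcal T}y_{i,t}(q,z)^2\le1$ for each $(q,z)$. Such conditions are used by Kandiros et al. (2026) and Hu (2026).

Thus $\mathcal Y_\infty\subset\mathcal Y_2$. Rescaling the outcomes by $B$ multiplies all risks by $B^2$.

### 2.2 Causal effects

Let $\mu(q,z)=(Nn)^{-1}\sum_i\sum_{t\in\mathcal T}y_{i,t}(q,z)$. The direct effect at the baseline and the spillover effects are
$$\tau^d(q_1)=\mu(q_1,1)-\mu(q_1,0),\qquad \tau^s(z)=\mu(q_1,z)-\mu(q_2,z).$$
For a class $\mathcal Y$, the worst-case risks are
$$R_d=\sup_{\mathcal Y}E\{\hat\tau^d(q_1)-\tau^d(q_1)\}^2,\qquad R_s=\max_{z=0,1}\sup_{\mathcal Y}E\{\hat\tau^s(z)-\tau^s(z)\}^2 .$$

### 2.3 Assignment mechanism

A *design* chooses $(Q_t,Z_{1,t},\dots,Z_{N,t})$ as a function of a random seed and of the earlier assignments and outcomes. It is *non-adaptive* if it uses only the seed. An estimator is any measurable function of the seed and the data, and may be biased. A *procedure* is a design together with estimators.

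Our lower bounds need no relation between $Q_t$ and the individual treatments. In the design we construct, $Z_{1,t},\dots,Z_{N,t}$ are independent Bernoulli$(Q_t)$ variables given the path $\mathbf Q_{1:T}$, as in Yu et al.

The object of study is the frontier
$$\mathcal R(\delta;\mathcal Y)=\inf\{R_d:\ R_s\le\delta\},$$
where the infimum is over all procedures. We write $\mathcal R^{\rm na}(\delta;\mathcal Y)$ when only non-adaptive designs are allowed.

## 3 The probe design and the optimal rates

### 3.1 Design and causal effect estimators

The *probe design* with rate $\lambda>0$ has three components.

**Probe times.** Draw independent Poisson$(\lambda)$ variables $\xi_s$ for $s\in\mathcal T$. Time $s$ is a probe if $\xi_s\ge1$.

**Treated probability.** Set $Q_t=q_2$ if $t$ lies in the window of a probe, and $Q_t=q_1$ otherwise.

**Treatment status.** Divide time into blocks of length $p+1$. For $k=1,2$, draw an array $Z^{(k)}$ that is constant on each block for each unit, with independent Bernoulli$(q_k)$ values. The two arrays and $\xi$ are independent. Set $Z_{i,t}=Z^{(k)}_{i,t}$ when $Q_t=q_k$.

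To define the estimators, let
$$\omega_{i,t}^{k,z}=\frac{I\{\mathbf Z^{(k)}_{i,(t-p):t}=z\mathbf 1\}}{\mathrm{pr}\{\mathbf Z^{(k)}_{i,(t-p):t}=z\mathbf 1\}},\qquad \tilde y_t(q_k,z)=\frac1N\sum_{i=1}^N\omega_{i,t}^{k,z}\,y_{i,t}(q_k,z).$$
The average $\tilde y_t(q_k,z)$ is observed whenever the treated probability equals $q_k$ throughout the window of $t$. A probe at $s$ therefore reveals $\tilde y_s(q_2,z)$ and hides the baseline outcomes at all $t$ with $|t-s|\le p$.

A *filter* is a real sequence $(h_j)_{j\in\mathbb Z}$ with $h_j=1$ for $|j|\le p$ whose terms are the Fourier coefficients of a bounded function. Let $\gamma$ be the supremum norm of that function, and let $\eta=\sum_jh_j^2$. With the convention $0^0=1$, define
$$W_t^{(1)}=\prod_{s\in\mathcal T}(1-h_{t-s})^{\xi_s}e^{\lambda h_{t-s}},\qquad W_t^{(2)}=\frac{\xi_t}{\lambda},\qquad \hat\mu(q_k,z)=\frac1n\sum_{t\in\mathcal T}W_t^{(k)}\tilde y_t(q_k,z).\tag{1}$$
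The weight $W^{(1)}_t$ vanishes if a probe lies within distance $p$ of $t$, so (1) uses only observed quantities. We estimate the effects by the corresponding differences of the $\hat\mu(q,z)$.

The *flat filter* $h_j=I(|j|\le p)$ gives inverse probability weights $W_t^{(1)}$, and has $\gamma=\eta=2p+1$. Other filters fill the gap left by a probe with a linear combination of the outcomes around it. The product form keeps the estimator unbiased when some of those outcomes are hidden by other probes.

**Theorem 1 (Risks of the probe design).** *Let $\kappa=(4p+1)/q_*^2$. Under Assumption 1, the estimators (1) are unbiased for every filter and every $\lambda>0$. Over $\mathcal Y_2$, and hence over $\mathcal Y_\infty$,*
$$R_d\le4\Delta_1,\qquad R_s\le\big(\Delta_1^{1/2}+\Delta_2^{1/2}\big)^2,$$
*where*
$$\Delta_1=\frac{e^{\lambda\eta}}{n}\Big(\lambda\gamma^2+\frac\kappa N\Big),\qquad \Delta_2=\frac1n\Big(\frac1\lambda+\frac{1}{N\lambda q_*^2}+\frac\kappa N\Big).$$

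When $1/N\ll\lambda\ll1$, the two bounds are about $4\lambda\gamma^2/n$ and $1/(\lambda n)$. The rate $\lambda$ moves precision from one effect to the other, and the filter determines the product.

### 3.2 A lower bound for all procedures

**Theorem 2 (Finite-sample lower bound).** *Let $K=\lfloor n/(p+1)\rfloor$. Under Assumption 1, every procedure satisfies, over $\mathcal Y_\infty$ and over $\mathcal Y_2$,*
$$\min\big\{(R_dR_s)^{1/2},\,R_s\big\}\ge\frac{2(p+1)}{n}\Big(1-\frac5{\sqrt K}-6\sqrt{R_s}\Big),\qquad R_d\ge\frac{p+1}{2Nn}.$$

A correction involving $R_s$ is necessary, because an experimenter who never uses $q_2$ loses nothing on the direct effect. Theorems 1 and 2 together give the frontier up to constants.

**Corollary 1.** *Under Assumption 1, for either class, all $N$, $p$ and $T$, and all $\delta$ with $132q_*^{-2}(p+1)/n\le\delta\le1/400$,*
$$\mathcal R(\delta;\mathcal Y)\asymp\frac{p+1}{Nn}+\frac{(p+1)^2}{n^2\delta},$$
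*with constants depending only on $q_*$.*

Fix $p$, let $T\to\infty$, and require $R_d=O\{1/(NT)\}$. By these results, $R_s\to0$ is possible if and only if $N=o(T)$, and the best order of $R_s$ is then $N/T$.

Theorem 2 also shows that $R_s$ is never of smaller order than $1/T$. So in a single center with $N\to\infty$, the variance scaling $1/(NT)$ in Assumption 5 of Yu et al. cannot hold uniformly over bounded outcomes, whatever the design.

## 4 Exact asymptotic constants

In this section $p$ is fixed and $T\to\infty$, while $N$ and $\delta$ may depend on $T$. The second term in Corollary 1 dominates in the regime
$$\delta\to0,\qquad n\delta\to\infty,\qquad n\delta/N\to0.\tag{2}$$

### 4.1 Outcomes bounded in mean square

Write $\|f\|_1=(2\pi)^{-1}\int_{-\pi}^\pi|f(u)|\,du$. The *Nikolskii constant* is
$$C_p=\max\{f(0):\ f\text{ a real trigonometric polynomial of degree}\le p,\ \|f\|_1\le1\}.$$
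It is known (Gorbachev, 2005) that
$$C_p\le2\mathscr C(p+1),\qquad \lim_{p\to\infty}\frac{C_p}{p+1}=2\mathscr C.\tag{3}$$
Here $\mathscr C=0.540928\ldots$ is the smallest constant such that $|\varphi(0)|\le\mathscr C\int_{\mathbb R}|\varphi|$ for entire functions of exponential type at most $\pi$ (Hörmander and Bernhardsson, 1993; Bondarenko et al., 2025). We use (3) only for numerical comparisons.

Let $f$ be an even maximizer. Lemma S2 shows that the Fourier coefficients of $C_p\,\mathrm{sgn}f$ form a filter with $\gamma=C_p$. We call it the *extremal filter*.

**Theorem 3 (Exact trade-off over $\mathcal Y_2$).** *Suppose that Assumption 1 holds, $p$ is fixed and $T\to\infty$.*

*(1) For any sequence $N$, every sequence of procedures with $R_s\to0$ over $\mathcal Y_2$ satisfies*
$$\liminf n^2R_dR_s\ge4C_p^2 .$$

*(2) In the regime (2),*
$$\mathcal R(\delta;\mathcal Y_2)=\{4+o(1)\}\frac{C_p^2}{n^2\delta}.$$
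*This is attained by the probe design with the extremal filter and a suitable $\lambda=\{1+o(1)\}/(n\delta)$.*

Thus a non-adaptive design with linear unbiased estimators is asymptotically optimal among all procedures.

For $p=1$ the solution is explicit. Let $\beta=0.73908\ldots$ solve $\cos\beta=\beta$. Then $C_1=\pi/(2\beta)$, and the extremal filter is $h_j=\sin\{j(\pi/2+\beta)\}/(j\beta)$ for $j\ne0$.

### 4.2 Uniformly bounded outcomes

Define
$$\Lambda_p=\sup_X\ E\,\mathrm{var}\Big(\sum_{|j|\le p}X_j\ \Big|\ X_j,\ |j|>p\Big),$$
where the supremum is over stationary sequences $(X_j)_{j\in\mathbb Z}$ with values in $[-1,1]$. This is the largest possible error in reconstructing the total that one probe hides.

**Theorem 4 (Exact trade-off over $\mathcal Y_\infty$).** *Suppose that Assumption 1 holds and $p$ is fixed. In the regime (2),*
$$\mathcal R^{\rm na}(\delta;\mathcal Y_\infty)=\{4+o(1)\}\frac{\Lambda_p}{n^2\delta}.$$
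*This is attained by the probe design with unbiased, possibly nonlinear, estimators. Moreover, $(p+1)^2\le\Lambda_p\le C_p^2$.*

For adaptive designs over $\mathcal Y_\infty$, Theorem 2 gives the lower bound with $(p+1)^2$ in place of $\Lambda_p$. By (3), the linear procedure of Theorem 3 is therefore asymptotically within a factor $4\mathscr C^2<1.171$ of the best procedure over $\mathcal Y_\infty$, for every fixed $p$. Table 1 compares the constants, and Section F derives its entries.

**Table 1.** The constant $c$ in $R_d\sim4c/(n^2\delta)$ in the regime (2).

| | $p=0$ | $p=1$ | $c/(p+1)^2$ for large $p$ |
|---|---|---|---|
| Lower bound, all procedures, $\mathcal Y_\infty$ | 1 | 4 | 1 |
| Non-adaptive optimum $\Lambda_p$, $\mathcal Y_\infty$ | 1 | in $[4.16,4.52]$ | in $[1.059,1.171]$ |
| Optimum $C_p^2$, all procedures, $\mathcal Y_2$ | 1 | $4.517\ldots$ | tends to $1.1704\ldots$ |
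| Probe design with the flat filter | 1 | 9 | tends to 4 |

## 5 Comparison with fixed decision points

In the mechanism of Yu et al., decision points $1=t_0<\dots<t_L\le T$ are fixed in advance. At each of them, independently, $q_2$ is selected with probability $r\in(0,1)$ and the treatments are redrawn. All assignments are then held until the next decision point. One could try to protect the baseline direct effect by making $r$ small.

**Theorem 5 (Cost of fixed decision points).** *Suppose that Assumption 1 holds with $p\ge1$. For any decision points, any $r$ and any estimators, the risks of this mechanism over $\mathcal Y_\infty$ satisfy*
$$R_s\ge\min\Big\{\frac{2}{n^3R_d^2},\ \frac1{4n^{2/3}}\Big\}.$$
*For the Horvitz–Thompson estimators, the second term can be replaced by $1$.*

The first term involves $R_d^2$, whereas the optimal frontier involves $R_d$. The reason is that a baseline interval is lost with probability $r$, while the $q_2$ outcome at a decision point is seen with probability at most $r^2$.

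For fixed $p$ and $R_d=O\{1/(NT)\}$, the Horvitz–Thompson spillover risk is thus at least of order $\min(1,N^2/T)$. It can vanish only if $T\gg N^2$, whereas the probe design needs only $T\gg N$. When $N\le T^{1/6}$, the lower bound of order $N^2/T$ holds for every estimator.

**Remark.** Theorem 5 does not contradict the optimality theorem of Yu et al. Their objective treats $q_1$ and $q_2$ symmetrically, and they optimize it within their mechanism. Theorem 5 shows what that mechanism loses when the direct effect at one treated probability has priority.

## 6 Conclusion

In a single center, the worst-case risks of the baseline direct effect and of the spillover effects obey a product law. Its constant is the error in interpolating the $2p+1$ periods that one probe hides, and Poisson probes attain it in the regime (2).

Some questions remain open. We have no closed form for $\Lambda_p$ when $p\ge1$, and we do not know whether adaptive designs improve on it. When $\delta$ is of order $1/T$, or of order $N/T$ or larger, we have determined the frontier only up to constants. We have not treated confidence intervals.

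## References

Baird, S., Bohren, J. A., McIntosh, C. and Özler, B. (2018). Optimal design of experiments in the presence of interference. *Review of Economics and Statistics*, 100, 844–860.

Bojinov, I., Simchi-Levi, D. and Zhao, J. (2023). Design and analysis of switchback experiments. *Management Science*, 69, 3759–3777.

Bondarenko, A., Ortega-Cerdà, J., Radchenko, D. and Seip, K. (2025). The Hörmander–Bernhardsson extremal function. arXiv:2504.05205.

Gorbachev, D. V. (2005). An integral problem of Konyagin and the $(C,L)$-constants of Nikol'skii. *Proceedings of the Steklov Institute of Mathematics*, Suppl. 2, S117–S138.

Hodges, J. L. and Lehmann, E. L. (1982). Minimax estimation in simple random sampling. In *Statistics and Probability: Essays in Honor of C. R. Rao*. North-Holland.

Hörmander, L. and Bernhardsson, B. (1993). An extension of Bohr's inequality. In *Boundary Value Problems for Partial Differential Equations and Applications*, 179–194. Masson.

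Hu, Y. (2026). Spectral design of random-duration switchbacks. arXiv:2609.13698.

Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. *Journal of the American Statistical Association*, 103, 832–842.

Jiang, Z., Imai, K. and Malani, A. (2023). Statistical inference and power analysis for direct and spillover effects in two-stage randomized experiments. *Biometrics*, 79, 2370–2381.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Kandiros, V., Pipis, C., Daskalakis, C. and Harshaw, C. (2024). The conflict graph design: estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

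Moklyachuk, M. P. and Masyutka, O. Yu. (2006). Interpolation of multidimensional stationary sequences. *Theory of Probability and Mathematical Statistics*, 73, 125–133.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8, 171–176.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

Ugander, J. and Yin, H. (2023). Randomized graph cluster randomization. *Journal of Causal Inference*, 11.

Yu, H., Ma, W. and Liu, H. (2025). Minimax optimal design with spillover and carryover effects. arXiv:2501.14602.

---

# Supplementary Material

Sections A–E prove Theorems 1–5, and Section F derives Table 1. Vectors and matrices are indexed by $\mathcal T$, and $\|\cdot\|$ denotes the Euclidean or operator norm.

## A Proof of Theorem 1

*Time weights.* Let $H=(h_{t-s})_{t,s\in\mathcal T}$ and $\Gamma=HH^\top$. The matrix $H$ is a section of a convolution operator of norm $\gamma$. Hence $\|\Gamma\|\le\gamma^2$ and $|\Gamma_{tt'}|\le\eta$.

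Since $Ex^{\xi_s}=e^{\lambda(x-1)}$ for all real $x$,
$$EW_t^{(1)}=1,\qquad E\{W_t^{(1)}W_{t'}^{(1)}\}=\exp(\lambda\Gamma_{tt'}).\tag{S1}$$
Therefore $\mathrm{cov}(W^{(1)})=\sum_{l\ge1}\lambda^l\Gamma^{\circ l}/l!$, where $\circ$ is the entrywise product. By the Schur product theorem, $\Gamma^{\circ(l-1)}\circ(\gamma^2\mathbf I-\Gamma)$ is positive semidefinite. This gives $\|\Gamma^{\circ l}\|\le\gamma^2\eta^{l-1}$, and so
$$\|\mathrm{cov}(W^{(1)})\|\le\lambda\gamma^2e^{\lambda\eta}.$$
Also, $EW^{(2)}_t=1$ and $\mathrm{cov}(W^{(2)})=\mathbf I/\lambda$.

*Unit weights.* Fix $(k,z)$ and drop it from the notation. A window meets at most two blocks, so $E\omega_{i,t}=1$ and $\mathrm{var}(\omega_{i,t})\le q_*^{-2}$. The weights $\omega_{i,t}$ and $\omega_{i',t'}$ are independent if $i\ne i'$ or $|t-t'|>2p$. All of them are independent of $\xi$.

*The error.* Put $\bar y_t=N^{-1}\sum_iy_{i,t}$, so that $\|\bar y\|^2\le n$ on $\mathcal Y_2$. Then
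$$\hat\mu-\mu=\frac1n\sum_t(W_t-1)\bar y_t+\frac1{Nn}\sum_{i,t}W_t(\omega_{i,t}-1)y_{i,t}.$$
The first term has mean zero, and the second has mean zero given $\xi$. Thus $\hat\mu$ is unbiased and the two terms are uncorrelated.

The first term has variance at most $\|\mathrm{cov}(W)\|/n$. Using $|y_{i,t}y_{i,t'}|\le(y_{i,t}^2+y_{i,t'}^2)/2$, the second has variance at most
$$\frac{1}{Nnq_*^2}\max_t\sum_{t':|t'-t|\le2p}E(W_tW_{t'}).$$
The last sum is at most $(4p+1)e^{\lambda\eta}$ for $k=1$, and at most $4p+1+1/\lambda$ for $k=2$. Hence $\mathrm{var}\{\hat\mu(q_k,z)\}\le\Delta_k$. The triangle inequality in $L^2$ gives both bounds. ∎

## B Proofs of Theorem 2 and Corollary 1

We begin with a reduction that is used throughout the lower bounds. For $a,b\in\mathbb R^{\mathcal T}$, set
$$y_{i,t}(q_1,1)=a_t,\qquad y_{i,t}(q_1,0)=-a_t,\qquad y_{i,t}(q_2,0)=y_{i,t}(q_2,1)=b_t,$$
and let all other potential outcomes be zero. Then $\tau^d(q_1)=2\,\mathbf 1^\top a/n$ and $\tau^s(1)=(\mathbf 1^\top a-\mathbf 1^\top b)/n$.

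Let $A_k$ be the set of $t\in\mathcal T$ whose whole window has treated probability $q_k$. Windows that end at most $p$ apart overlap, so
$$|t-s|>p\quad\text{for all }t\in A_1,\ s\in A_2.\tag{S2}$$
Let $\mathcal D$ consist of the seed, the assignments, the values of $a$ on $A_1$ and the values of $b$ on $A_2$. Every estimator is a function of $\mathcal D$.

Now draw $a$ and $b$ independently of each other and of the seed. For a fixed seed, changing unrevealed coordinates changes no assignment and no observed outcome, by induction on $t$. The event that a given assignment occurs therefore depends only on the coordinates that this assignment reveals.

It follows that the conditional law of $(a,b)$ given $\mathcal D$ is obtained by conditioning on the revealed coordinates as if their positions were nonrandom. In particular, $a$ and $b$ remain independent given $\mathcal D$. The same is true if we reveal further coordinates, chosen as a function of the assignments.

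Put $V_a=\mathrm{var}(\mathbf 1^\top a\mid\mathcal D)$ and $V_b=\mathrm{var}(\mathbf 1^\top b\mid\mathcal D)$. For a prior supported on the outcome class,
$$n^2R_d\ge4EV_a,\qquad n^2R_s\ge EV_a+EV_b.\tag{S3}$$

For $\nu>0$, call $\varepsilon_1,\dots,\varepsilon_K\in\{-1,1\}$ *$\nu$-signs* if they are independent given $P\sim\mathrm{Beta}(\nu/2,\nu/2)$, with $\mathrm{pr}(\varepsilon_k=1\mid P)=P$.

**Lemma S1.** *Suppose that $M$ of $K$ $\nu$-signs are revealed in the manner above. The conditional variance of $\sum_k\varepsilon_k$ equals*
$$U\,\frac{(K+\nu)(K-M)}{M+\nu+1},$$
*where $0\le U\le1$ and $E(U\mid\text{seed})\ge\nu/(\nu+1)$.*

*Proof.* The conditional law of $P$ is a beta law whose parameters sum to $M+\nu$. Let $\hat P$ be its mean. The beta-binomial variance formula gives the expression with $U=4\hat P(1-\hat P)$. By Jensen's inequality, $E(U\mid\text{seed})\ge4E\{P(1-P)\}=\nu/(\nu+1)$. ∎

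*Proof of Theorem 2.* Put $\rho=2/K+4R_s$. If $\rho\ge1/8$, the right side of the first claim is negative. So assume $\rho<1/8$, and define $\nu>0$ by $\nu+1=(2/\rho)^{1/2}$.

Take $K$ disjoint blocks of $p+1$ consecutive times in $\mathcal T$. Let $a$ and $b$ be constant on each block and zero elsewhere. Their block values are two independent families of $\nu$-signs.

By (S2), no block meets both $A_1$ and $A_2$. Let $M$ be the number of blocks that meet $A_2$, and reveal $a$ on all other blocks. Write $v_a=V_a/(p+1)^2$ and $v_b=V_b/(p+1)^2$. By Lemma S1,
$$v_a=U_a\frac{(K+\nu)M}{K-M+\nu+1},\qquad v_b=U_b\frac{(K+\nu)(K-M)}{M+\nu+1}.$$
Define
$$g_a=\frac{U_a(K-M)}{K-M+\nu+1},\qquad g_b=\frac{U_bM}{M+\nu+1}.$$
Both lie in $[0,1]$, so
$$(v_av_b)^{1/2}=(K+\nu)(g_ag_b)^{1/2}\ge Kg_ag_b\ge K(g_a+g_b-1).$$
Moreover,
$$U_b-g_b=\frac{\nu+1}{K+\nu+1}\Big(U_b+\frac{v_b}{K+\nu}\Big)\le(\nu+1)\Big(\frac1K+\frac{v_b}{K^2}\Big),$$
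and the same holds with $a$ in place of $b$.

Since $K(p+1)\ge n/2$, (S3) gives $(Ev_a+Ev_b)/K^2\le4R_s$. Taking expectations and applying the Cauchy–Schwarz inequality,
$$(Ev_a\,Ev_b)^{1/2}\ge K\Big\{1-\frac2{\nu+1}-(\nu+1)\rho\Big\}=K\{1-(8\rho)^{1/2}\}.$$
By (S3), both $(R_dR_s)^{1/2}$ and $R_s$ are at least $2(p+1)^2(Ev_a\,Ev_b)^{1/2}/n^2$. The first claim follows because $K(p+1)/n\ge1-1/K$ and $(8\rho)^{1/2}\le4/\sqrt K+6\sqrt{R_s}$.

For the second claim, let $y_{i,t}(q_1,z)$ be an independent fair sign for each unit, block and $z$. Let all other potential outcomes be zero. Windows that end in the same block overlap, so at most one of the two signs is observed for each unit and block. By the same conditioning argument, the unobserved signs remain independent and fair. Hence
$$R_d\ge\frac{NK(p+1)^2}{(Nn)^2}\ge\frac{p+1}{2Nn}.\qquad∎$$

*Proof of Corollary 1.* The conditions on $\delta$ imply $K\ge400$. If $R_s\le\delta$, the bracket in Theorem 2 is at least $0.45$. Thus $R_d\ge0.81(p+1)^2/(n^2\delta)$, and also $R_d\ge(p+1)/(2Nn)$.

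For the upper bound, use the flat filter with $\lambda=132/(q_*^2n\delta)$, so that $\lambda(p+1)\le1$. Then $\lambda\eta\le2$, $\lambda\gamma^2\le4/\lambda$ and $\kappa\le4/(\lambda q_*^2)$. This gives $\Delta_1\le60/(n\lambda q_*^2)$ and $\Delta_2\le6/(n\lambda q_*^2)$, so $R_s\le2(\Delta_1+\Delta_2)\le\delta$. Finally,
$$R_d\le\frac{16e^2}{n}\Big\{\lambda(p+1)^2+\frac{p+1}{Nq_*^2}\Big\},$$
which has the stated order. ∎

## C Proof of Theorem 3

The first lemma is the classical duality for the Nikolskii constant.

**Lemma S2.** *There is an even trigonometric polynomial $f$ of degree at most $p$ with $\|f\|_1=1$ and $f(0)=\max|f|=C_p$. The Fourier coefficients of $C_p\,\mathrm{sgn}f$ form a filter with $\gamma=C_p$ and $\eta=C_p^2$.*

*Proof.* A maximizer exists by compactness, and its even part is also a maximizer. Translation invariance gives $\max|f|\le C_p$.

Let $g$ be a real trigonometric polynomial of degree at most $p$. The function $x\mapsto C_p\|f+xg\|_1-f(0)-xg(0)$ is nonnegative and vanishes at $0$. It is differentiable there, because $f$ has finitely many zeros in a period. Therefore
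$$g(0)=\frac{C_p}{2\pi}\int_{-\pi}^{\pi} g(u)\,\mathrm{sgn}f(u)\,du.$$
Taking $g(u)=\cos ju$ gives $h_j=1$ for $|j|\le p$. Parseval's identity gives $\eta=C_p^2$. ∎

*Proof of part (1).* Pass to a subsequence along which $n^2R_dR_s$ tends to its lower limit, which we may assume is finite. Theorem 2 and $R_s\to0$ give, for large $n$,
$$R_s\ge1/n,\qquad n^{-2}\le R_d=O(1/n).\tag{S4}$$
All effects lie in $[-2,2]$ on $\mathcal Y_2$. We truncate the estimators to this interval, after which $R_d$ and $R_s$ still bound their risks.

*Step 1: the prior.* Let $F$ and $G$ be the Toeplitz matrices with symbols $f$ and $|f|$. That is, $F_{tt'}=(2\pi)^{-1}\int_{-\pi}^{\pi} f(u)\cos\{(t-t')u\}\,du$, and similarly for $G$. They have the following properties:

- $F_{tt'}=0$ for $|t-t'|>p$, and $\mathbf 1^\top F\mathbf 1=nC_p+O(1)$;
- $G$ is positive definite with unit diagonal, and $\|F\|,\|G\|\le C_p$;
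- $|x^\top Fy|\le(x^\top Gx)^{1/2}(y^\top Gy)^{1/2}$, by the Cauchy–Schwarz inequality with weight $|f|$.

Put $d=F\mathbf 1/C_p$, so that $\|d\|^2\le n$. Fix $\sigma\in(0,1)$, and set $w_a=n^{-1/2}$ and $w_b=R_s^{1/2}$. Draw independently
$$a\sim\mathcal N\{0,\sigma^2(G+w_add^\top)\},\qquad b\sim\mathcal N\{0,\sigma^2(G+w_bdd^\top)\}.$$

*Step 2: restriction to $\mathcal Y_2$.* The outcomes belong to $\mathcal Y_2$ when both $\mathcal E_a=\{\|a\|^2\le n\}$ and $\mathcal E_b=\{\|b\|^2\le n\}$ occur. We have $E\|a\|^2\le\sigma^2n(1+w_a)$ and $\|\mathrm{cov}(a)\|\le C_p+nw_a$, and likewise for $b$. Both $w_a$ and $w_b$ tend to zero and are at least $n^{-1/2}$.

For a centered Gaussian vector with covariance $\Sigma$, the norm exceeds its mean by $u$ with probability at most $\exp\{-u^2/(2\|\Sigma\|)\}$. Hence, for some $c=c(\sigma)>0$ and all large $n$,
$$\mathrm{pr}(\mathcal E_a^c)\le e^{-c/w_a},\qquad \mathrm{pr}(\mathcal E_b^c)\le e^{-c/w_b}.$$
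Under the prior, the effects are centered Gaussian variables with bounded variances. The estimation errors therefore have bounded fourth moments. By the Cauchy–Schwarz inequality and (S4),
$$E\{\hat\tau^s(1)-\tau^s(1)\}^2\le R_s+O\big(e^{-c/(2w_a)}+e^{-c/(2w_b)}\big)=\{1+o(1)\}R_s,$$
$$E\big[\{\hat\tau^d(q_1)-\tau^d(q_1)\}^2I(\mathcal E_b)\big]\le R_d+O\big(e^{-c/(2w_a)}\big)=\{1+o(1)\}R_d .$$
Given $\mathcal D$, the event $\mathcal E_b$ is independent of $a$. It follows that
$$EV_b\le\{1+o(1)\}n^2R_s,\qquad 4E\{V_aI(\mathcal E_b)\}\le\{1+o(1)\}n^2R_d.\tag{S5}$$

*Step 3: an inequality for every assignment.* A Gaussian conditional variance is the residual variance of a linear regression. So there are vectors $x$ and $y$, with $\mathbf 1-x$ supported on $A_1$ and $\mathbf 1-y$ supported on $A_2$, such that
$$V_a=\sigma^2\{x^\top Gx+w_a(x^\top d)^2\},\qquad V_b=\sigma^2\{y^\top Gy+w_b(y^\top d)^2\}.$$
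Since $F$ is banded, (S2) gives $(\mathbf 1-x)^\top F(\mathbf 1-y)=0$. Expanding this identity,
$$\mathbf 1^\top F\mathbf 1=C_px^\top d+C_py^\top d-x^\top Fy\le\frac{C_p}{\sigma}\Big(\frac{V_a}{w_a}\Big)^{1/2}+\frac{C_p}{\sigma}\Big(\frac{V_b}{w_b}\Big)^{1/2}+\frac{(V_aV_b)^{1/2}}{\sigma^2}.$$
Multiply by $I(\mathcal E_b)/n$ and take expectations. The Cauchy–Schwarz inequality and (S5) yield
$$C_p-o(1)\le O\{(R_d/w_a)^{1/2}\}+O\{(R_s/w_b)^{1/2}\}+\{1+o(1)\}\frac{n(R_dR_s)^{1/2}}{2\sigma^2}.$$
Here $R_d/w_a=O(n^{-1/2})$ and $R_s/w_b=R_s^{1/2}$, and both tend to zero. Thus $\lim n^2R_dR_s\ge4\sigma^4C_p^2$. Let $\sigma\uparrow1$. ∎

*Proof of part (2).* The lower bound follows from part (1).

For the upper bound, fix $\theta>1$ and take $\lambda=\theta/(n\delta)$. In the regime (2), $\lambda\to0$ and $N\lambda\to\infty$. With the extremal filter, Theorem 1 has $n\Delta_1\sim\lambda C_p^2$ and $n\Delta_2\sim1/\lambda$. Therefore
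$$R_s\le\{1+o(1)\}\frac\delta\theta,\qquad R_d\le\{4+o(1)\}\frac{\theta C_p^2}{n^2\delta}.$$
The constraint $R_s\le\delta$ holds for large $n$. Let $\theta\downarrow1$ sufficiently slowly. ∎

## D Proof of Theorem 4

Fix an integer $L>2p$. Take $K=\lfloor n/L\rfloor$ disjoint blocks of $L$ consecutive times in $\mathcal T$. The *core* of a block consists of its positions $p+1,\dots,L-p$.

*Lower bound.* Let $X$ be a stationary sequence in $[-1,1]$, and let $\Lambda(X)$ be its value in the definition of $\Lambda_p$. Let $a$ be an independent copy of $(X_1,\dots,X_L)$ on each block. Let $b$ be constant on each core, with values given by $K$ $\nu$-signs. All other entries are zero.

For a non-adaptive design, $A_1$ and $A_2$ are functions of the seed. Let $M$ be the number of cores that meet $A_2$. If a core contains $s\in A_2$, then $[s-p,s+p]$ lies in its block and is disjoint from $A_1$.

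Further conditioning can only reduce an expected conditional variance. So, given the seed, the sum of $a$ over such a block has expected conditional variance at least $\Lambda(X)$. The blocks are independent, and (S3) gives
$$n^2R_d\ge4\Lambda(X)\,EM .$$

Next, $(K-M)/(M+\nu+1)\ge K/(M+\nu+1)-1$. Lemma S1, Jensen's inequality and (S3) then give
$$\delta\ge R_s\ge\frac{\nu}{\nu+1}\Big\{\frac{(L-2p)K}{n}\Big\}^2\Big(\frac1{EM+\nu+1}-\frac1K\Big).$$
Since $K\delta\to\infty$ and $\delta\to0$,
$$\liminf\delta\,EM\ge\frac{\nu}{\nu+1}\Big(1-\frac{2p}L\Big)^2.$$
Let $\nu,L\to\infty$ and take the supremum over $X$. This proves $\liminf n^2\delta R_d\ge4\Lambda_p$.

The upper bound needs an interpolation rule that works for every bounded sequence.

**Lemma S3.** *There are continuous functions $\phi_j:[-1,1]^L\to\mathbb R$, for $p<j\le L-p$, such that $\phi_j$ does not depend on the coordinates within distance $p$ of $j$, and*
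$$\ell(\phi,x):=\sum_{j=p+1}^{L-p}\Big\{\sum_{|l-j|\le p}x_l-\phi_j(x)\Big\}^2\le L\Lambda_p+1\quad\text{for all }x\in[-1,1]^L.$$

*Proof.* The probability measures $\Pi$ on $[-1,1]^L$ form a convex set that is compact under weak convergence. The integral $\int\ell(\phi,x)\,d\Pi(x)$ is continuous and affine in $\Pi$. It is convex in $\phi$ and continuous in the supremum norm. The minimax theorem (Sion, 1958) therefore gives
$$\inf_\phi\max_x\ell(\phi,x)=\max_\Pi\inf_\phi\int\ell(\phi,x)\,d\Pi(x).$$
Continuous functions are dense in $L^2$, so the inner infimum equals
$$\sum_{j=p+1}^{L-p}E_\Pi\,\mathrm{var}\Big(\sum_{|l-j|\le p}x_l\ \Big|\ x_l,\ |l-j|>p\Big).$$
Concatenate independent blocks with law $\Pi$, and shift the result by a uniform element of $\{1,\dots,L\}$. This sequence is stationary. Conditioning also on the shift shows that its value in the definition of $\Lambda_p$ is at least $1/L$ times the last display. Hence that display is at most $L\Lambda_p$. ∎

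*Upper bound.* For $x\in\mathbb R^{\mathcal T}$ and $s$ in a core, define $\phi_s(x)$ by applying the function of Lemma S3 to the block of $x$ containing $s$, with entries truncated to $[-1,1]$. Put $\phi_s=0$ at all other times. Let
$$D_s=\{t\in\mathcal T:|t-s|\le p\},\qquad e_s(x)=\sum_{t\in D_s}x_t-\phi_s(x).$$
At most $2pK+L$ times lie outside the cores. So for $x\in[-1,1]^{\mathcal T}$,
$$\frac1n\sum_se_s(x)^2\le\Lambda_p+\frac{1+2p(2p+1)^2}{L}+\frac{L(2p+1)^2}{n}.\tag{S6}$$

Run the probe design with $\lambda=\theta/(n\delta)$, where $\theta>1$. Estimate the spillover effects as in Theorem 3, so that $R_s\le\delta$ for large $n$.

For the direct effect, put $\tilde x_t=\{\tilde y_t(q_1,1)-\tilde y_t(q_1,0)\}/2$. These variables are bounded by $q_*^{-2}$ and are independent of $\xi$. Their means $\bar x_t$ lie in $[-1,1]$, and their variances are $O(1/N)$. Let
$$D'_s=\{t\in\mathcal T:0<|t-s|\le L+p\},\qquad \chi(D)=e^{\lambda|D|}I(\xi_t=0\text{ for all }t\in D),$$
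and define
$$\hat\tau^d(q_1)=\frac2n\sum_{s\in\mathcal T}\big\{\chi(D_s)\tilde x_s+(\xi_s-\lambda)\chi(D'_s)\phi_s(\tilde x)\big\}.$$

This estimator uses only observed data. Indeed, $\tilde x_t$ is observed when $D_t$ contains no probe. Also, $\phi_s$ involves only times $t$ with $p<|t-s|<L$, and for these $D_t\subset D'_s$. The estimator is unbiased because $E\chi(D)=1$ and $\xi_s$ is independent of $\chi(D'_s)$.

Rearranging the sum gives
$$\hat\tau^d(q_1)=\frac2n\Big\{\sum_s\tilde x_s-\sum_s(\xi_s-\lambda)e_s(\tilde x)+\sum_s\zeta_s\Big\},$$
where
$$\zeta_s=\Big\{\chi(D_s)-1+\sum_{t\in D_s}(\xi_t-\lambda)\Big\}\tilde x_s+(\xi_s-\lambda)\{\chi(D'_s)-1\}\phi_s(\tilde x).$$
The coefficients of $\tilde x_s$ and $\phi_s(\tilde x)$ in $\zeta_s$ have mean zero. Their variances are $e^{\lambda|D_s|}-1-\lambda|D_s|$ and $\lambda(e^{\lambda|D'_s|}-1)$, and both are $O(\lambda^2)$.

Given $\tilde x$, the variables $\zeta_s$ and $\zeta_{s'}$ are independent when $|s-s'|>2(L+p)$. Hence $\mathrm{var}(\sum_s\zeta_s\mid\tilde x)=O(n\lambda^2)$, and
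$$\mathrm{var}\{\hat\tau^d(q_1)\mid\tilde x\}=\frac{4\lambda}{n^2}\sum_se_s(\tilde x)^2+O(\lambda^{3/2}/n).$$
The constants may depend on $L$, but not on the outcomes.

Only finitely many functions occur as $e_s$, up to a shift. Each is uniformly continuous on bounded sets and involves at most $L$ coordinates. Since $N\to\infty$, we get $Ee_s(\tilde x)^2=e_s(\bar x)^2+o(1)$, uniformly in $s$ and over $\mathcal Y_\infty$.

As in Section A, the conditional mean $2n^{-1}\sum_s\tilde x_s$ has variance at most $4\kappa/(Nn)=o(\lambda/n)$. Combining these bounds with (S6),
$$\limsup n^2\delta R_d\le4\theta\Big\{\Lambda_p+\frac{1+2p(2p+1)^2}{L}\Big\}.$$
Let $\theta\downarrow1$ and $L\to\infty$ sufficiently slowly.

Finally, comparing the constant $\Lambda_p$ with the lower bound of Theorem 2 gives $\Lambda_p\ge(p+1)^2$. Comparing it with the non-adaptive procedure of Theorem 3 gives $\Lambda_p\le C_p^2$. ∎

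## E Proof of Theorem 5

Suppose that $J\le n$ of the design's intervals meet $\mathcal T$, and that they contain $m_1,\dots,m_J$ times of $\mathcal T$. Then $\sum_lm_l^2\ge n^2/J$.

Let $a$ and $b$ be independent fair signs, constant on each interval. An interval assigned $q_2$ is disjoint from $A_1$, and one assigned $q_1$ is disjoint from $A_2$. So $EV_a\ge r\sum_lm_l^2$ and $EV_b\ge(1-r)\sum_lm_l^2$. By (S3),
$$R_d\ge4r/J,\qquad R_s\ge1/J.\tag{S7}$$
If $J=1$, then $R_s\ge1$. If $r\ge1/2$, then $R_d^2R_s\ge4/n^3$. Both claims hold in these cases, so assume $J\ge2$ and $r<1/2$.

There are $K=J-1\ge J/2$ decision points in $(p+1,T]$. Since $p\ge1$, the window of each meets at least two intervals. Each therefore belongs to $A_2$ with probability at most $r^2$.

Take $a=0$. Let $b$ consist of $\nu$-signs with $\nu=2$ at these points, and be zero elsewhere. The number $M$ of revealed signs is a function of the seed, and $EM\le Kr^2$. The function $(K-M)/(M+3)$ is convex and decreasing in $M$. Lemma S1 and (S3) thus give
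$$n^2R_s\ge\frac23\cdot\frac{K^2(1-r^2)}{Kr^2+3}\ge\frac{K^2}{2(Kr^2+3)}\ge\min\Big\{\frac{J}{8r^2},\frac{J^2}{48}\Big\}.$$
If the first term is the minimum, (S7) gives $R_d^2R_s\ge2/(Jn^2)\ge2/n^3$. If the second is, (S7) gives $R_s^3\ge1/(48n^2)$, so $R_s\ge n^{-2/3}/4$.

For the Horvitz–Thompson estimator, use independent fair signs for $b$ at the same points. The error of $\hat\tau^s(1)$ is $-n^{-1}\sum_tb_t(w_t-1)$, where $w_t$ is the inverse probability weight averaged over the units. This weight has mean one and vanishes unless $t\in A_2$, so $Ew_t^2\ge r^{-2}$. Averaging over the signs,
$$n^2R_s\ge K(r^{-2}-1)\ge\frac{J}{8r^2}.$$
Hence $R_d^2R_s\ge2/n^3$, as before. ∎

## F The entries of Table 1

*The constants $C_0$ and $C_1$.* Clearly $C_0=1$, and so $\Lambda_0=1$.

For $p=1$, let $f(u)=\cos u+\sin\beta$. On $[-\pi,\pi]$ it is positive exactly when $|u|<\pi/2+\beta$. The function $\{\pi/(2\beta)\}\,\mathrm{sgn}f$ has Fourier coefficients $h_0=1$ and $h_j=\sin\{j(\pi/2+\beta)\}/(j\beta)$. In particular, $h_{\pm1}=\cos\beta/\beta=1$.

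Integrating a polynomial $g$ of degree at most one against this function, with respect to $du/(2\pi)$, therefore returns $g(0)$. So $g(0)\le\{\pi/(2\beta)\}\|g\|_1$, with equality for $g=f$. Thus $C_1^2=\pi^2/(4\beta^2)=4.517\ldots$.

*Lower bounds for $\Lambda_p$.* Let $X$ be the symmetric stationary Markov chain on $\{-1,1\}$ with lag-one correlation $\varrho$. The conditional mean of $\sum_{|j|\le p}X_j$ is an odd and symmetric function of $(X_{-p-1},X_{p+1})$. It is therefore a multiple of their sum, and linear regression gives
$$\Lambda_p\ge\sum_{|j|,|l|\le p}\varrho^{|j-l|}-\frac{2\big(\sum_{j=1}^{2p+1}\varrho^j\big)^2}{1+\varrho^{2p+2}}.$$
For $p=1$ and $\varrho=0.4$, the right side exceeds $4.16$. For $\varrho=e^{-c/(p+1)}$, the right side divided by $(p+1)^2$ tends to $4/c-4\tanh(c)/c^2$. This exceeds $1.059$ at $c=1.6$.

*The flat filter.* Take $\lambda\sim1/(n\delta)$. Theorem 1 gives $R_d\le\{4+o(1)\}\lambda(2p+1)^2/n$. For the outcomes $y_{i,t}(q_1,1)=-y_{i,t}(q_1,0)=1$, conditioning on $\xi$ and using (S1) gives
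$$R_d\ge\frac4{n^2}\sum_{t,t'}(e^{\lambda\Gamma_{tt'}}-1)\ge\frac{4\lambda}{n^2}\|H^\top\mathbf 1\|^2=\{4+o(1)\}\frac{\lambda(2p+1)^2}{n}.$$
The constant of this procedure is therefore $(2p+1)^2$ over both classes.
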